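# Correct rounding of $ab+cd$ in eleven operations or in depth four, with a lower bound on the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary floating-point arithmetic of precision $p\ge6$, with an FMA, rounding to nearest even, and an unbounded exponent range. The algorithm of Graillat, Muller and Ogita for the correctly rounded value of $ab+cd$ performs up to 29 operations, with a dependency chain of length 13. We give an algorithm with at most 11 operations and 5 comparisons, and another with at most 15 operations, 8 comparisons and depth 4 (comparisons are not counted in the depth). We then prove that depth 4 is optimal among *uniform* algorithms. These are fixed programs of additions, multiplications, FMAs and comparisons whose constants are Laurent polynomials in $2^{-p}$ with dyadic coefficients. Whatever its size, such an algorithm of depth 3 fails in all sufficiently large precisions.

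## 1. Introduction

Complex products, plane rotations and $2\times2$ determinants all reduce to $ab+cd$. Kahan's algorithm evaluates this expression to within $1.5$ ulp in four operations [5]. Graillat, Muller and Ogita [4] recently obtained the correctly rounded value with a "high-level" algorithm, made of floating-point (FP) operations and comparisons only. It uses about seven times as many operations as Kahan's. We ask how much of this extra cost is necessary.

### 1.1 Notation and context

Let $\mathbb F$ be the set of binary FP numbers of precision $p\ge6$, with unbounded exponents. RN denotes rounding to nearest, ties to even, and a *midpoint* is the average of two consecutive FP numbers. We put $u=2^{-p}$ and $\phi=u+2u^2$. For $x\ne0$, we put $\mathrm{ufp}(x)=2^{\lfloor\log_2|x|\rfloor}$ and $\mathrm{ulp}(x)=2u\,\mathrm{ufp}(x)$.

An *operation* is an assignment $v\leftarrow\mathrm{RN}(v_1v_2+v_3)$, which covers additions and multiplications. A *comparison* $\mathrm{cmp}(v_1,v_2)$ gives the sign of $v_1-v_2$ in $\{-1,0,1\}$. Sign changes and absolute values are not counted.

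**Definition 1.1.** An *algorithm* is a finite tree whose internal nodes are operations or comparisons and whose leaves return an operand. Up to sign, an operand is an input, a constant or an earlier result. Inputs and constants have depth $0$, and the depth of a result is one more than the largest depth of its operands. The *depth* of the algorithm is the largest depth of a result.

The algorithm is *uniform* if the tree does not depend on $p$ and each constant is a Laurent polynomial in $u$ whose coefficients are dyadic numbers independent of $p$.

The algorithms of [4] and of this paper are uniform. The definition excludes division, and constants such as the splitting factor $2^{\lceil p/2\rceil}+1$.

We use the following classical facts [9], where $\rho$ is a power of 2.

- **(F1)** If $x\in\rho\mathbb Z$, then $\mathrm{RN}(x)\in\rho\mathbb Z$. If also $|x|\le2^p\rho$, then $x\in\mathbb F$.
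- **(F2)** A product $P$ of two FP numbers is a multiple of $u\,\mathrm{ulp}(P)$, and $P-\mathrm{RN}(P)\in\mathbb F$.
- **(F3)** (Sterbenz) If $x,y\in\mathbb F$ and $1/2\le x/y\le2$, then $x-y\in\mathbb F$.
- **(F4)** (Fast2Sum, see [11]) If $x,y\in\mathbb F$ and $x$ is a multiple of $\mathrm{ulp}(y)$, then $\mathrm{RN}(x+y)-x$ and $x+y-\mathrm{RN}(x+y)$ are in $\mathbb F$.

### 1.2 Earlier solutions and new results

Boldo and Melquiond [1] obtain correctly rounded three-term sums by rounding to odd, and Graillat and Muller [3] do so with rounding to nearest only. Lauter [8] implements $ab+cd$ by working on the bit representations. The closest work is [4], which turns both products into double-word numbers and applies its algorithm CR-DWPlusDW to them.

| Algorithm for $ab+cd$ | Correctly rounded | Operations | Tests or comparisons | Depth |
|---|---|---|---|---|
| Kahan [5] | no | 4 | 0 | 3 |
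| CR-DWPlusDW [4], with the products | yes | 29 | 4 | 13 |
| Algorithm 2 (Theorem 3.1) | yes | **11** | 5 | 7 |
| Algorithm 3 (Theorem 4.1) | yes | 15 | 8 | **4** |

Theorem 5.1 shows that no uniform algorithm of depth 3 rounds correctly in large precisions. For uniform algorithms, correct rounding thus costs exactly one level more than Kahan's method.

The closest lower bounds we know are those of Kornerup, Lefèvre, Louvet and Muller [7]. They show that 2Sum has minimal size and depth among branch-free addition algorithms, and that such algorithms cannot round a three-term sum correctly. Our bound allows FMAs, products of intermediate results, and any number of comparisons. Its proof uses FP numbers parametrized by the precision, as in [6].

Exchanging additions for a comparison of magnitudes is a standard device; see [10] for its effect on latency. Our final rounding step in Section 3 adapts [4, Theorem 2.1 and Lemma 2.2].

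## 2. Preliminary results

### 2.1 Ordering the products

Both algorithms begin as follows.

**Algorithm 1 – Prepare.**
```
π1 ← RN(ab);  π2 ← RN(cd)
if |π1| < |π2| then swap (a,b,π1) and (c,d,π2)
e1 ← RN(ab − π1);  e2 ← RN(cd − π2)
if |π1| = |π2| then stop with result RN(RN(π1+π2) + RN(e1+e2))
(α,β) ← (π2,e1) if |π2| ≥ |e1|, and (e1,π2) otherwise
```

After the swap, write $P=ab$, $Q=cd$, $S=P+Q$, $U=\mathrm{ulp}(P)$ and $V=\mathrm{ulp}(Q)$.

The early exit is the formula of Cornea, Harrison and Tang [2], and it returns $\mathrm{RN}(S)$. This is clear if $\pi_2=-\pi_1$. If $\pi_2=\pi_1$, it suffices to see that $e_1+e_2\in\mathbb F$. For $U=V$ this follows from (F1) and (F2). Otherwise $P$ and $Q$ lie on either side of the power of two $\pm\pi_1$. Then $e_1e_2\le0$, so $|e_1+e_2|\le\min(U,V)$, and the same facts apply.

When $Q=0$, inspection shows that both algorithms below return $\pi_1$. By symmetry, Sections 2–4 therefore assume
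$$\pi_1>|\pi_2|>0,$$
so that $V\le U$. We define
$$T=Q+e_1,\qquad y=\mathrm{RN}(T),\qquad\delta=T-y,\qquad\text{so that}\quad S=\pi_1+y+\delta .$$
Let $g$ and $g'\in\{g,2g\}$ be the distances from $\pi_1$ to its predecessor and its successor.

**Lemma 2.1.** *We have $|T|\le\pi_1+g'/4$, $|y|\le\pi_1$ and $|\delta|\le U/2$.*

*Proof.* The first two bounds follow from $|Q|\le\pi_1-g/2$ and $|e_1|\le g'/2$. Moreover $|T|\le\pi_1-g/2+U/2\le2^pU$, because either $\pi_1\le(2^p-1)U$, or $\pi_1=2^pU$ and $g=U$. This gives the third. ∎

### 2.2 Recovering the error of $y$

We have $\delta=(\alpha+\beta-y)+e_2$. This expression can be evaluated exactly in the cases where it matters.

**Lemma 2.2.** *If $\pi_1+y$ is an FP number or a midpoint, then $y-\alpha\in\mathbb F$ and $\alpha+\beta-y\in\mathbb F$.*

*Proof.* If $|y|\le U$, then $\pi_1+y>2^{p-2}U$, and the hypothesis gives $y\in(U/4)\mathbb Z$. Hence $y\in uU\mathbb Z$ in all cases. Let $v=\mathrm{ulp}(\pi_2)$ and $\ell=\alpha+\beta-y=\delta-e_2$.

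*Case $|\pi_2|\ge|e_1|$.* Suppose $\pi_2>0$, the other sign being symmetric. From $e_2\le T\le2\pi_2+e_2$ we get $-v/2\le y\le2\pi_2$.

- If $y\ge\pi_2/2$, then $y-\pi_2\in\mathbb F$ by (F3).
- Otherwise $|e_1|>(\pi_2-v)/2\ge\pi_2/4$. Thus $\pi_2<2U$, $v\le2uU$ and $|y|<U$. So $y$ is a multiple of $v$, hence $0\le y\le\pi_2$, and (F1) gives $y-\pi_2\in\mathbb F$.

If $v\ge uU$, then $\ell\in uU\mathbb Z$, and $|\ell|\le U$ by Lemma 2.1. If $v<uU$, then $\ell\in v\mathbb Z$ and $|\ell|\le3v/2$. In both cases $\ell\in\mathbb F$.

*Case $|\pi_2|<|e_1|$.* Here $|Q|<|e_1|$, so $y$ lies between $0$ and $2e_1$. Thus $y-e_1$ is a multiple of $uU$ of magnitude at most $U/2$, and lies in $\mathbb F$. Since $v<uU$, we have $\ell\in v\mathbb Z$. Finally $|\delta|\le|T-e_1|=|Q|$, so $|\ell|\le|\pi_2|+v\le2^pv$. ∎

**Lemma 2.3.** *If $x=\pi_1+y\in\mathbb F$, then $\mathrm{RN}(S)=\mathrm{RN}(x+\mathrm{RN}(\delta))$.*

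*Proof.* By (F2), $\delta\in uV\mathbb Z$. If $|T|\le2^{p+1}V$, then $|\delta|\le V$, so $\delta\in\mathbb F$. Otherwise $|T|>2|Q|$, whence $|T|<2|e_1|\le U$ and $|\delta|\le uU/2$. As $x>2^{p-2}U$, both sides equal $x$. ∎

## 3. First algorithm: eleven operations

Once the products are ordered, a single FMA adds the whole smaller product to the error of the larger one.

**Algorithm 2 – CR-FD2-Short.**
```
run Prepare
y ← RN(cd + e1)
x ← RN(π1 + y);  z ← RN(x − π1)
k ← RN(y − α);   ℓ ← RN(β − k)
if y = z then return RN(x + RN(ℓ + e2))
if cmp(ℓ, −e2) ≠ cmp(y, z) then return x
if z = 0 then return RN(x + (1−u)·RN(y + φy))
return RN(x + (1+2u)·RN(y − z))
```

**Theorem 3.1.** *For $p\ge6$ and all $a,b,c,d\in\mathbb F$, Algorithm 2 returns $\mathrm{RN}(ab+cd)$ using at most 11 operations and 5 comparisons.*

*Proof.* By Lemma 2.1 and (F4), $z=x-\pi_1$, and $w=y-z$ is an FP number with $x+w=\pi_1+y$. If $w=0$, Lemma 2.2 gives $\ell+e_2=\delta$, and Lemma 2.3 concludes.

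Assume $w\ne0$. Let $m$ be the midpoint adjacent to $x$ on the side of $w$, and let $h=|m-x|$. The numbers $x$ and $w$ are multiples of $\rho=\mathrm{ulp}(y)$, and $2|\delta|\le\rho\le|w|\le h$.

*Case $|w|=h$.* Then $S=m+\delta$. So $\mathrm{RN}(S)=x+2w$ if $\delta w>0$, and $\mathrm{RN}(S)=x$ otherwise. By Lemma 2.2, the second test distinguishes these two cases. The last line adds $(1+2u)w$ to $x$. The line before it, where $w=y$, adds $(1-u)(1+2u)w$. Both sums round to $x+2w$.

*Case $|w|<h$.* Then $|w|\le h-\rho$, so $\mathrm{RN}(S)=x$. We check that the last two lines also return $x$.

If $z=0$, then $|y|\le(1-u)h$. Hence $|\mathrm{RN}(y+\phi y)|\le h$, and less than $h$ is added to $x$.

If $z\ne0$, we claim that $|w|\ne(1-u)h$. Indeed, equality would give $\rho\le uh$, hence $|y|<h$. The only FP number within distance $h$ of $x+w$ is then $x$, so $\pi_1=x$, a contradiction. Therefore $|w|\le(1-2u)h$ and $(1+2u)|w|<h$.

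Nine operations precede the test $y=z$, and at most two follow it. The comparisons are the two in Prepare, $\mathrm{cmp}(y,z)$, $\mathrm{cmp}(\ell,-e_2)$ and $\mathrm{cmp}(z,0)$. ∎

Writing $abc=\pi c+tc$ with $\pi=\mathrm{RN}(ab)$, as in [4], we also obtain $\mathrm{RN}(abc)$ in 13 operations instead of 31.

## 4. Second algorithm: depth four

Like a hardware adder, the next algorithm has a close path and a far path. The far path prepares two candidates early and then only chooses between them. The formula for $x_1$ gives the FP neighbor of $x_0$ in direction $\sigma$ (compare [12]).

**Algorithm 3 – CR-FD2-Shallow.**
```
run Prepare
s ← RN(π1 + π2)
if |s| ≤ |π2| then                                  // close path
    t ← RN(e1 + e2);  x ← RN(s + t)
    if RN(t − e1) = e2 then return x
    if |x| ≤ |t| then return RN(RN(ab + π2) + e2)
    if |x| ≤ RN(2|t|) then return x
    return RN(s + (1−u)·RN(e1 + (1+2u)·e2))
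else                                                // far path
    σ ← 1 if e2 ≥ 0, and −1 otherwise
    x0 ← RN(ab + π2);  x1 ← RN(x0 + σφ|x0|)
    y ← RN(cd + e1);   z0 ← RN(x0 − π1);  z1 ← RN(x1 − π1)
    if σy ≤ σz0 then return x0
    λ ← cmp(RN(2y − z0), z1)
    if λ = 0 then { t ← RN(β + e2);  λ ← cmp(t, RN(y − α)) }
    if λ = 0 then λ ← cmp(e2, RN(t − β))
    if λ = 0 then return RN(π1 + y)
    return x1 if λ = σ, and x0 otherwise
```

**Theorem 4.1.** *For $p\ge6$ and all $a,b,c,d\in\mathbb F$, Algorithm 3 returns $\mathrm{RN}(ab+cd)$. It has depth 4 and uses at most 15 operations and 8 comparisons.*

*Proof.* The variables $e_1,e_2,s,x_0$ have depth 2, and $t,y,x_1,z_0$ have depth 3. The depth and the counts can then be read off.

The close path is taken exactly when $\pi_2\le-\pi_1/2$. On both paths, (F4) applies to the sum defining $t$, because $e_1$ and $\pi_2$ are multiples of $\mathrm{ulp}(e_2)$.

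**Close path.** By (F3), $s=\pi_1+\pi_2$. Put $\tau=e_1+e_2$, so that $S=s+\tau$. The first test succeeds exactly when $t=\tau$, and $x$ is then correct.

Assume $\tau\notin\mathbb F$, and scale so that $V=1$. Since $\tau\in u\mathbb Z$, we have $|\tau|>1$. Hence $U=2$ or $U=4$.

Suppose $U=2$. Then $\tau$ is an odd multiple of $u$ with $1<|\tau|<3/2$, and $e_2$ has the sign of $\tau$. Also $t=\tau\pm u\in4u\mathbb Z$, $e_1\in2u\mathbb Z$ and $s\in\mathbb Z$. Note that $x=s+t$ whenever $|x|\le3$.

- If $|x|\le|t|$, then $|s+e_1|=|S-e_2|\le2+u$. As $s+e_1\in2u\mathbb Z$, the sum $ab+\pi_2=s+e_1$ is exact, and $\mathrm{RN}(S)$ is returned.
- If $|t|<|x|\le2|t|$, then $1<|x|\le3$, $x\in4u\mathbb Z$ and $S=x\pm u$. So $\mathrm{RN}(S)=x$, by the tie rule if necessary.
- If $|x|>2|t|$, then $|S|\ge2+3u$. Midpoints beyond 2 are multiples of $2u$, so none is at distance less than $u$ from $S$. The inner result is $\tau'=\tau+u\,\mathrm{sign}(\tau)$, and $|(1-u)\tau'-\tau|\le u/2$. Hence the last line is correct.

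Suppose $U=4$. This forces $\pi_1=2^{p+1}$, $\pi_2=-2^p$, $0\le e_1\le2$ and $0<e_2\le1/2$. Thus $s=2^p$, $1+u\le\tau\le5/2$ and $\mathrm{RN}(S)=s+2$. The last line is reached with $1+2u\le\tau'<3$, and it returns $s+2$.

**Far path.** Here $-\pi_1/2<\pi_2<\pi_1$. The only property of $\sigma$ we use is $\sigma e_2\ge0$.

*Step 1: $x_0$, $\pi_1+y$ and $\mathrm{RN}(S)$ lie in $I=[\pi_1/2,2\pi_1]$.* For $x_0$, use $-\pi_1/2+g/2\le\pi_2\le\pi_1-g$ and $-g/2\le e_1\le g'/2$. The other upper bounds follow from Lemma 2.1.

The remaining lower bounds are clear if $Q>0$. If $Q<0$, then $2|Q|\le\pi_1-g/2\le P$, and the two ends differ because they round differently. Hence $T>-\pi_1/2-g/4$, which gives $y\ge-\pi_1/2$ and $\mathrm{RN}(S)\ge\pi_1/2$.

*Step 2: $\mathrm{RN}(S)\in\{x_0,x_1\}$.* Let $v=\mathrm{ulp}(\pi_2)$. Both $P+\pi_2$ and $S$ exceed $|\pi_2|$; for $\pi_2<0$ this follows from $P\ge2|\pi_2|+v$. Midpoints in this range are at least $v$ apart, whereas $|e_2|\le v/2$. So the closed interval between $P+\pi_2$ and $S$ contains at most one midpoint.

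*Step 3: the choice.* If $x_1\notin I$, then $x_0$ is an endpoint of $I$ and $\mathrm{RN}(S)=x_0$. By Step 1, the first test returns $x_0$.

Otherwise $z_0$ and $z_1$ are exact by (F3). Put $m=(x_0+x_1)/2$, $h=|x_1-x_0|/2$ and $\mu=m-\pi_1$. Then $|\mu|\ge h$ and
$$2y-z_0=z_1+2(y-\mu).$$

*Case $\mu\in\mathbb F$ and $y\ne\mu$.* By monotonicity, $S-m=T-\mu$ has the sign of $y-\mu$. In particular, an exit at the first test is correct. Since $z_1$ lies between $0$ and $2\mu$, the step $2(y-\mu)$ is at least the gap from $z_1$ to its neighbor in that direction. So $\lambda=\mathrm{sign}(y-\mu)$, and the choice is correct.

*Case $y=\mu$.* The first value of $\lambda$ is $0$. By Lemma 2.2, $k=y-\alpha\in\mathbb F$, and $S-m=\delta=\beta+e_2-k$. If $t\ne k$, then $\delta$ has the sign of $t-k$. If $t=k$, then $\delta=e_2-(t-\beta)$ with $t-\beta\in\mathbb F$. So the final $\lambda$ is $\mathrm{sign}(\delta)$, and $\lambda=0$ leads to $\mathrm{RN}(m)$.

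*Case $\mu\notin\mathbb F$.* A positive $\mu$ is in $\mathbb F$ by (F1): it is either a multiple of $\mathrm{ulp}(\pi_1)/2$ below $\mathrm{ufp}(\pi_1)$, or a multiple of $\mathrm{ulp}(\pi_1)$ below $\pi_1$. So $\mu$ is negative and an odd multiple of $h$, with
$$2^ph<|\mu|<\pi_1/2<m<2^{p+1}h .$$
Thus $\mu$ is the midpoint of the consecutive FP numbers $z_0$ and $z_1$. Also $\pi_1=m+|\mu|$ exceeds $2^{p+1}h$, so it is a multiple of $4h$, and $z_i$ has the same parity as $x_i$. Therefore $y$ is on the same side of $\mu$ as $\mathrm{RN}(S)$ is of $m$, ties included.

If $\mathrm{RN}(S)=x_0$, the first test returns it. Otherwise $2y-z_0$ is at least $2h$ beyond $z_1$ in direction $\sigma$. Since $|z_1|\le\pi_1/2<2^{p+1}h$, we get $\lambda=\sigma$. ∎

## 5. Depth three is not enough

**Theorem 5.1.** *For every uniform algorithm of depth at most 3 and every sufficiently large $p$, there are $a,b,c,d\in\mathbb F$ on which the algorithm does not return $\mathrm{RN}(ab+cd)$.*

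We construct inputs for which $ab+cd$ crosses a midpoint along a hyperplane. We then show that, at a suitable point of this hyperplane, no rounding and no comparison of the algorithm changes. The notation of this section is independent of Sections 2–4.

### 5.1 Symbolic evaluation

Fix the algorithm, and take
$$a=u^{n_1}(A+A'u),\quad b=u^{n_2}(B+B'u),\quad c=u^{n_3}Z(C+C'u),\quad d=u^{n_1+n_2-n_3}(D+D'u).$$
Here $A,B,C,D\in(1,1.1)$, the primed letters are even integers, and $Z$ is a small power of 2. None of these depends on $p$. If $A,B,C,D$ are dyadic, the inputs are FP numbers for large $p$.

Let $E=u^i(E_0+E_1u+\cdots)$ be a Laurent polynomial with dyadic coefficients and $E_0\ne0$. For large $p$,
$$\mathrm{RN}(E)=u^i(E_0+\widehat E_1u),$$
where $\widehat E_1$ is a multiple of $\omega=2\,\mathrm{ufp}(E_0)$ nearest to $E_1$. The unit $\omega$ is halved if $|E_0|$ is a power of 2 and the next nonzero coefficient has the opposite sign. A tie is decided by the first nonzero coefficient after $E_1$, or goes to the even multiple if there is none.

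So every nonzero operand has the form $u^i(f+f'u)$. We call $f$ its *head* and $f'$ its *tail*. For real $A,B,C,D$ we take this rule as a definition. We evaluate all the variables of the tree, on every branch.

Consider an operation with nonzero factors $(f,f')$, $(g,g')$ and addend $(h,h')$. Its exact result $E$ is the sum of two suitably shifted blocks of consecutive coefficients:
$$(fg,\;\;g'f+f'g,\;\;f'g')\qquad\text{and}\qquad(h,\;h').\tag{1}$$

Choose integers $1\ll n_1\ll n_2\ll n_3$. By induction, each nonzero operand has a *weight*: a monomial in $a,b,c,d$ of degree at most 8, taken modulo $ab=cd$. Its exponent $i$ is that of the monomial, up to a bound independent of the $n_j$. Hence the blocks (1) can overlap only if the product and the addend have the same weight. Otherwise the result is the addend, or the rounded product with the addend only breaking ties.

Call the algorithm *stable* at $\xi\in\mathbb R^4$ if, for $(A,B,C,D)$ near $\xi$:

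- each variable is identically zero, or has a constant exponent, a polynomial head and a constant tail;
- each comparison has a constant outcome.

Put $\partial=A'\partial_A+B'\partial_B+C'\partial_C+D'\partial_D$. For an odd integer $J$, put
$$\Theta=\partial(AB)+Z\,\partial(CD)-J .$$

**Proposition 5.2.** *There are $Z,A',B',C',D',J$ and a point $\xi\in(1,1.1)^4$ of the hyperplane $H=\{\Theta=0\}$ at which the algorithm is stable.*

*Proof of Theorem 5.1.* We have
$$ab+cd=u^{n_1+n_2}\big(AB+ZCD+(J+\Theta)u+O(u^2)\big),\qquad1<AB+ZCD<2 .$$
Take two dyadic points near $\xi$, one on each side of $H$. The correctly rounded results have tails $J+1$ and $J-1$. The algorithm returns the same operand at both points, with the same tail. So it is wrong at one of them for all large $p$. ∎

The rest of the section proves Proposition 5.2.

### 5.2 The operands of depth at most 2

A number is called *fixed* if it belongs to a finite set of dyadic numbers that depends only on the algorithm. The letters $\lambda,\mu,\rho,r,r_1,r_2$ denote fixed numbers. Let $L$ be a power of 2 that is large in terms of the algorithm, and let $Z$ be small in terms of $L$.

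We shall arrange the following.

- The primed letters are multiples of $L$.
- For each monomial $M$ in $A,B,C,D$ of degree 2, 3 or 4, there is a multiple $K_M$ of $L$ such that $t_M=\partial M-K_M$ lies in $(-1,1)$.
- $\nu=J-K_{AB}-ZK_{CD}$ lies in $(0,1)$.
- $K^*$ is an integer within distance 2 of $AB/Z$.

With this notation,
$$\Theta=t_{AB}+Zt_{CD}-\nu .$$

**Lemma 5.3.** *Assume that no nonzero expression in the head column below vanishes. Then every nonzero operand of depth at most 2 has one of the following forms, where $W,W_1,W_2\in\{A,B,C,D\}$. Except in row 4, a common factor $Z^j$ is omitted, $j$ being the degree in $C$ of the underlying monomial.*

| Row | Monomial | Head | Tail |
|---|---|---|---|
| 0 | $1$ | $\rho$ | $r$ |
| 1 | $W$ | $\lambda W+\rho$ | $\lambda W'+r$ |
| 2 | $M$ | $\lambda M$ | $\lambda K_M+r$ |
| 3 | $M=W_1W_2$ | $\pm t_M+r_1W_1+r_2W_2$ | $\pm W_1'W_2'+r_1W_1'+r_2W_2'+r$ |
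| 4 | $AB$ and $CD$ | $\lambda AB+\mu ZCD$, $\lambda\mu\ne0$ | $(\lambda-\mu)K_{AB}+\mu J+r$ |
| 5 | $CD$ | $\lambda CD$ | $\lambda K_{CD}+\mu K^*+r$ |

*In row 3, $r=0$ if $r_1=r_2=0$.*

*Proof.* An operand of depth at most 1 is a constant, or has head and tail $(\lambda W,\lambda W'+r)$, or is a rounded product $\pm(M,K_M)$ of two inputs. Apply (1) to such operands. Weight 1 gives row 0.

Suppose first that a single monomial $M$ is involved and that the heads do not cancel. Then $E_0=\lambda M$ and $E_1=\lambda\,\partial M+O(1)$, and $\omega$ is fixed. This gives rows 1 and 2. It covers degrees 3 and 4, where no addend of the same weight exists.

Suppose next that the heads cancel. Then the terms in $W'$ or $K_M$ contributed by the heads' own tails cancel or combine into $t_M$, as follows.

- A constant times an operand, plus an operand, gives row 1 or row 2.
- A product of two operands of degree 1, plus $\mp(M,K_M)$, gives row 3.

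In both cases the coefficient that is rounded is $f'g'$. It has a bounded denominator and $\omega$ is bounded above, so rounding changes it by a fixed number.

It remains to combine a term in $AB$ with a term in $CD$. If their heads are aligned, then $E_1=\lambda\,\partial(AB)+\mu Z\,\partial(CD)+O(1)$, which gives row 4. If the term in $AB$ comes first, we get row 2. If the term in $CD$ comes first, the other term adds $\mu AB/Z$ or nothing to $E_1$, which gives row 5. ∎

### 5.3 Choosing the point

Regard $A,B,C,D$, the primed letters and the $t_M$ as indeterminates, and replace $K_M$ by $\partial M-t_M$. Let $(f,f')$, $(g,g')$, $(h,h')$ range over the table, with the factors $Z^j$ restored. Let $\mathcal P$ consist of:

- all the polynomials $h$, $fg$ and $fg+h$;
- those of the polynomials $g'f+f'g+h'$ and $f'g'$ that do not involve $J$;
- all sums and differences of two of the above.

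The size of $\mathcal P$ and the degrees of its members are bounded independently of $Z$. Its members do not involve $\nu$.

**Lemma 5.4.** *The conditions of Section 5.2 can be met at a point $\xi\in H$ with the following properties.*

1. *A member of $\mathcal P$ that vanishes at $\xi$ is the zero polynomial.*
2. *A nonconstant member of $\mathcal P$ without primed letters does not take a value $\pm2^i$ at $\xi$.*
3. *A polynomial in $\mathbb Q[A,B,C,D]$ that takes a rational value at $\xi$ is constant on $H$.*
4. *$1\ll A'\ll B'\ll C'\ll D'$, with ratios as large as we wish in terms of $Z$.*
5. *$\nu\in(1/4,1/2)$ is an odd multiple of $LZ$. The nonzero heads of row 1, without their factor $Z^j$, are bounded away from 0 independently of $Z$.*

*Proof.* Before choosing $Z$, fix algebraically independent target values $A^*,B^*,C^*,D^*\in(1,1.1)$ and $t_M^*\in(0,1/2)$ for $M\ne AB$. This gives the second part of property 5. Put $K^*=\lfloor A^*B^*/Z\rfloor$.

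*Choice of $\nu$.* Call a candidate $\nu$ *bad* if some nonconstant $F\in\mathcal P$ is congruent modulo $t_{AB}+Zt_{CD}-\nu$ to a number $e\in\{0\}\cup\{\pm2^i\}$. Setting $t_{AB}=\nu$ and the other indeterminates to 0 shows that only $O(\log(1/Z))$ values of $e$ can occur. For each of them, $F-e$ has at most $\deg F$ linear factors.

So $O(\log(1/Z))$ candidates are bad, whereas $(1/4,1/2)$ contains $1/(8LZ)$ odd multiples of $LZ$. For small $Z$, choose one that is not bad, and put $t^*_{AB}=\nu-Zt^*_{CD}$.

*A neighborhood of the target.* Eliminate $t_{AB}$ from each nonzero $F\in\mathcal P$ using $\Theta=0$. The result is a nonzero polynomial in the primed letters. Its nonzero coefficients do not vanish at the target, so they are bounded away from 0 on a small compact neighborhood $\mathcal N$ of it. We take $\mathcal N$ small enough for property 2 to hold on it. If the primed letters increase fast enough, the lexicographically leading term dominates on $\mathcal N$. This gives property 1 there.

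*Choice of the primed letters.* The monomials of degree 0 to 3 in $A^*,B^*,C^*,D^*$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large multiples $W'$ of $2/Z$ for which the numbers $W'N$, with $N$ a monomial of degree 1 to 3, approximate any prescribed residues modulo $2/Z$.

Each pair $(W,N)$ contributes to only one $\partial M$, namely for $M=WN$. Choosing $A',B',C',D'$ in turn, we can therefore satisfy property 4 together with
$$\partial M\approx t_M^*\quad(M\ne CD),\qquad\partial(CD)\approx\frac{1-\nu}Z+t^*_{CD}\pmod{2/Z},$$
to any accuracy set in advance. This defines multiples $K_M$ of $L$, and $J=K_{AB}+ZK_{CD}+\nu$ is an odd integer.

*Moving onto $H$.* Now $|\Theta|$ is as small as we wish. Changing $C$ by $-\Theta/(ZD')$ makes it zero, and changes each $t_M$ by $O(|\Theta|/Z)$, so we stay inside $\mathcal N$. Finally, move slightly within $H$ to a point with three algebraically independent coordinates. This gives property 3. ∎

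### 5.4 Stability

From now on, the primed letters, the $K_M$ and all tails are numbers. Heads are polynomials in $A,B,C,D$.

**Lemma 5.5.** *For an operation whose operands have depth at most 2, let $\psi$ be a coefficient of $E$ that is not of the form $fg+h$. Suppose that $\psi$ is nonconstant and that $\psi(\xi)$ is rational. Then $\psi=g'f+f'g+h$ is the coefficient $E_1$, the head $E_0=fg$ is nonconstant, and $\psi(\xi)$ is not a tie for the rounding of $E_1$.*

*Proof.* By (1), $\psi$ is a constant plus either $fg$ or a linear combination of $f,g,h$. Consider the linear combinations first. By property 3, $\psi-\psi(\xi)=\Theta G$ with $G\ne0$. The linear part of $\Theta$ is
$$\Lambda=B'A+A'B+ZD'C+ZC'D .$$

*Step 1: $G$ is constant.* Suppose not. The top-degree part of $\Theta G$ then has degree at least 2 and is a multiple of $\Lambda$. Its Newton polytope has a tetrahedron as a Minkowski summand, so it has at least four monomials.

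Each head has at most one monomial of degree at least 2, except in row 4, which has $AB$ and $CD$. So the top-degree part has exactly four monomials, including $AB$ and $CD$. It equals $\Lambda\Lambda'$ for some linear form $\Lambda'$, in $n$ variables say.

This product contains $n$ squares and at least $n(4-n)$ other monomials, which excludes $n=2,3$. For $n=4$, the squares leave no room for $AB$. For $n=1$, the product cannot contain both $AB$ and $CD$. This is a contradiction.

*Step 2: the possible operands.* So $\psi$ is affine, with linear part proportional to $\Lambda$. Only rows 1 and 3 supply linear terms, and all four variables must appear. In particular, a single head is never constant on $H$ unless it is constant.

We use the following consequence of property 4. If $(\lambda B'+r_1)A+(\lambda A'+r_2)B$ is a nonzero multiple of $B'A+A'B$, then $r_1A'=r_2B'$, so $r_1=r_2=0$. The same holds for $C,D$.

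Suppose that $h$ supplies no linear term to $\psi$. Then $f$ and $g$ are in row 3, on complementary pairs of variables. A head on $\{A,C\}$ or $\{A,D\}$ has a much larger coefficient on $A$ than on its other variable, and the opposite is true of $\Lambda$. So the pairs are $\{A,B\}$ and $\{C,D\}$, and all the $r_1,r_2$ vanish. Then
$$g'f+f'g=Z(\pm C'D'\,t_{AB}\pm A'B'\,t_{CD}).$$
Proportionality requires $A'B'=ZC'D'$, which contradicts property 4.

Hence $h$ supplies linear terms, and $\psi=g'f+f'g+h$. The product and the addend have the same weight, of degree at most 2. To cover four variables, $h$ must be in row 3 on one of the pairs $\{A,B\}$, $\{C,D\}$, while $f$ and $g$ cover the other pair. So $h=\pm t_{AB}$ or $h=\pm Zt_{CD}$.

*Step 3: there is no tie.* Let $M$ be the monomial of the product, with $j=0$ if $M=AB$ and $j=1$ if $M=CD$. There are two possibilities for the factors.

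- Both are in row 1. Proportionality then forces both $\lambda$ to be nonzero and both $r$ to vanish.
- One is in row 0, and the other is in row 3 with $r_1=r_2=r=0$.

In either case $fg$ is nonconstant, and
$$g'f+f'g=Z^j(\lambda t_M+N),$$
where $N$ is a combination of multiples of $L$ with fixed coefficients. Proportionality now gives $\psi(\xi)=\pm\nu+Z^jN$.

The unit $\omega=2\,\mathrm{ufp}(fg)$ is $O(Z^j)$, so it divides $Z^jN$ when $L$ is large.

- If $j=1$, then $\omega$ also divides $\nu$, so $\psi(\xi)$ is a multiple of $\omega$.
- If $j=0$, then $\omega$ is bounded below independently of $Z$, by property 5 and because $t_{AB}>1/5$. As $\nu$ is an odd multiple of $LZ<\omega/2$, the number $\psi(\xi)$ is not a multiple of $\omega/2$.

In neither case is $\psi(\xi)$ an odd multiple of $\omega/2$.

Finally, suppose that $\psi$ is $fg$ plus a constant. Then $fg$ is a nonzero constant on $H$, so $f$ and $g$ are both constant on $H$. By Step 2 they are constant, and so is $\psi$. This case does not occur. ∎

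*Proof of Proposition 5.2.* By property 1, Lemma 5.3 applies at $\xi$. We treat the operations in order of depth.

*Roundings.* The first coefficient of $E$ is $h$, $fg$ or $fg+h$. By properties 1 and 2, it is either constant (possibly zero), or neither zero nor $\pm2^i$ at $\xi$.

By Lemma 5.5, every later coefficient is constant or irrational at $\xi$. The only exception is an $E_1$ that is not at a tie, with a nonconstant head. Hence the position of the head, the unit $\omega$ and the tail do not change near $\xi$.

*Comparisons.* We claim that every head belongs to $\mathcal P$. This needs an argument only when $fg+h$ vanishes and one of the operands is in row 4, the only row that involves $J$.

In that case $fg=-h$ as formal polynomials, by property 1. A head of row 4 is irreducible and divides no head of another row. So $h$ and one factor, say $f$, are in row 4, and $g$ is a constant.

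The coefficient of $J$ in a tail of row 4 equals the coefficient of $ZCD$ in its head. Thus $J$ cancels from $g'f+f'g+h'$. If this coefficient also vanishes, then $g'=0$ and $E=0$. The claim follows.

By property 1, the sum or difference of two heads is therefore identically zero or nonzero at $\xi$. Since exponents and tails are locally constant, so is the outcome of every comparison. ∎

## Conclusion

With an FMA and an unbounded exponent range, $ab+cd$ can be correctly rounded in 11 operations, or in 15 operations of depth 4. Among uniform algorithms that are valid in arbitrarily large precisions, this depth cannot be reduced.

Our algorithms use more comparisons than the faster algorithm of [4]. We have neither timed them nor checked them by machine. The least number of operations remains open. We also do not know whether division, or arbitrary constants depending on $p$, would allow a bounded-size algorithm of depth 3.
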